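\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[sort,compress]{cite}
\usepackage{amsthm,amssymb,amsmath}
\theoremstyle{remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{{\huge Optimal Time--Memory Tradeoff for Deterministic Surplus-Based
Averaging on Time-Varying Digraphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai and Ishii showed that a surplus variable makes average consensus possible on
every jointly strongly connected digraph, and asked whether well-chosen
time-varying weights can make it fast. We answer this question for deterministic
algorithms in the worst case. Suppose that each of $n$ labeled agents selects its
sending weights, up to a common real factor, from its current out-neighbor set and
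$M$ bits of memory. Let the connectivity period be fixed, let $\log n\ll M\ll n$,
and let the out-degrees be at most $\Delta$, where $2\le\Delta\le M$. If agents may
send only nonnegative amounts that they hold, the optimal time for the states to
approach the average and the surpluses to approach zero is
$(\Delta\omega)^{(1+o(1))n/\omega}$, where $\omega=M/\log_2(n/M)$. If arbitrary
signed transfers are allowed, the exponent is halved. In both cases polynomial time
is possible if and only if $M=\Omega(n)$. The lower bounds allow unlimited
communication and computation, and the signed bound also applies to push-sum with
adaptive weights. The upper bounds are attained by distributed algorithms that know
$n$, $\Delta$, and the period.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the average consensus problem, each of $n$ agents starts from a real state
$x_i(0)$, and local exchanges must bring every state $x_i(k)$ to the mean
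$x_a:=\one^Tx(0)/n$. When the links are directed and change with time, the usual
consensus iteration fails to preserve the sum of the states, and its limit is in
general not the mean.

Cai and Ishii \cite{CI12,CI14} overcame this by giving each agent a
\emph{surplus} $s_i$. The agents pass surplus along the edges, so that
$\one^T(x+s)$ is conserved, and the goal becomes $(x,s)\to(x_a\one,0)$. The
algorithm of \cite{CI12} uses surpluses of both signs. That of \cite{CI14} keeps
them nonnegative and is designed for all jointly strongly connected digraphs. The
latter paper gives no bound on the convergence time. It reports simulations in
which nonnegativity costs a factor of about two, and it leaves as future work the
choice of time-varying weights that accelerate convergence and, more generally,
the design of fast surplus-based algorithms.

The obstacle to speed is that a sender knows who its current out-neighbors are,
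but not which of them need surplus. Their values can reach it only through the
rest of the network, by which time its out-neighbors have changed. It must
therefore remember something about agents to which it may later be connected. We
measure this by the \emph{routing memory} $M$, the number of stored bits that
determine how an agent divides what it sends.

Our main contribution is to determine how the optimal worst-case convergence time
of deterministic algorithms depends on $M$. Put $\omega:=M/\log_2(n/M)$, which is
asymptotically the size of the largest set of agents that can always be recorded
in $M$ bits. For a fixed connectivity period, $\log n\ll M\ll n$, and an out-degree
bound $\Delta\in[2,M]$, the optimal time is
\[
(\Delta\omega)^{(1+o(1))\,n/\omega}\quad\text{or}\quad
(\Delta\omega)^{(1/2+o(1))\,n/\omega},
\]
according as the agents may send only nonnegative amounts that they hold, or
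arbitrary signed amounts. Thus in the worst case nonnegativity squares the
convergence time. In either model, polynomial time is possible exactly when
$M=\Omega(n)$, even if no agent ever has more than two out-neighbors. The same
amount of memory is necessary for push-sum with adaptively chosen weights.
Replacing bits by a bounded number of real variables leaves the time exponential,
provided the sending rules are piecewise rational of polynomial size. Our
algorithms assume labeled agents that start together and know $n$, $\Delta$, and
the period. The nonnegative one is the iteration of \cite{CI14} with adaptively
chosen parameters, which we allow to take the endpoints of their ranges.

For the lower bounds we hide a sequence of layers, each of about $\omega$ agents,
so that no available sending rule can consistently favor the next layer. The
counting step uses the set-pair inequality of Bollob\'as \cite{Bol}, following the
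treatment of disjointly representable sets by Frankl and Pach \cite{FP}. For the
upper bounds we show that about $\omega$ suitably chosen labels always suffice to
increase a logarithmic potential.

We note several related results. With doubly stochastic weights, polynomial
convergence on time-varying networks was proved in \cite{NOOT}, from which we take
the device of sorting the agents and following an edge across a cut. Load
balancing on undirected dynamic networks is studied in \cite{GMPS}. On a static
digraph, balanced weights can be learned in a distributed way \cite{GC,DH}.
Push-sum \cite{KDG,BBTTV} works on general dynamic digraphs, but its standard
worst-case guarantee is exponential in $n$ \cite{NO}; see also the survey
\cite{NOR}. Exponentially slow examples are well known for \emph{prescribed}
weights \cite{OT09,AKL}, and our digraphs are a layered version of the classical
chain with return edges. The lower bound of \cite{OT11} covers smooth nonlinear
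rules with one variable per agent, and is quadratic. We know of no earlier
superpolynomial bound for labeled agents that adapt their weights, and of no
earlier tradeoff between time and routing memory for this problem.

The problem should be distinguished from that of merely \emph{computing} $x_a$.
Labeled agents can do that in polynomial time by flooding \cite{KLO}, and
anonymous agents that know their out-degrees can do it with history trees
\cite{Vig,DV}. The recent protocol of \cite{LSY} computes $x_a$ with row-stochastic
weights and $n$ auxiliary numbers per agent. The goal in \cite{CI14} requires in
addition that the conserved quantity $x+s$ become evenly distributed. This is also
what is needed when that quantity is a workload or a physical resource.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:alg}
presents the algorithms. The main result is stated and proved in
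Section~\ref{sec:proof}. Section~\ref{sec:ex} evaluates the lower bounds for a
network of moderate size, and Section~\ref{sec:concl} concludes.

\section{Average Consensus Problem with Limited Memory}\label{sec:problem}

We first fix the graph notions, and then define the class of algorithms and their
convergence time. Throughout, $\log$ has base two.

The agents are $\mathcal V=\{1,\dots,n\}$, $n\ge2$. At time $k$ they are connected
by a digraph $\mathcal G(k)=(\mathcal V,\mathcal E(k))$ without self-loops, in
which an edge $(u,v)$ lets $u$ send to $v$. As in \cite{CI14}, $\mathcal N_i^+(k)$
and $\mathcal N_i^-(k)$ are the in-neighbors and out-neighbors of $i$, and agent
$i$ knows $\mathcal N_i^-(k)$ when it sends. Given $K\ge1$ and $\Delta\le n-1$, a
sequence of digraphs is \emph{admissible} if all out-degrees are at most $\Delta$
and the union of any $K$ consecutive digraphs is strongly connected.

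Let $x(0)\in[0,1]^n$ and $s(0)=0$, and call $z_i:=x_i+s_i$ the \emph{holding} of
agent $i$. If $f_{uv}(k)$ is the amount transferred along $(u,v)$ at time $k$, then
\begin{equation}\label{eq:z}
z_i(k+1)=z_i(k)-\sum_{v\in\mathcal N_i^-(k)}f_{iv}(k)
+\sum_{u\in\mathcal N_i^+(k)}f_{ui}(k).
\end{equation}
In this notation the algorithm of \cite{CI14} consists of (\ref{eq:z}) with
$f_{iv}(k)=b_{iv}(k)s_i(k)$, together with
\begin{equation}\label{eq:ci}
x_i(k+1)=x_i(k)+\min\Big\{0,\sum_{u\in\mathcal N_i^+(k)}
a_{iu}(k)\big(x_u(k)-x_i(k)\big)\Big\}+\epsilon_i(k)s_i(k).
\end{equation}
We retain (\ref{eq:z}) and restrict only the choice of the transfers.

\begin{defn}\label{def:alg}
An \emph{$M$-bit surplus-based algorithm} is a deterministic algorithm that
satisfies (\ref{eq:z}) with
\begin{equation}\label{eq:f}
f_{iv}(k)=\sigma_i(k)\,b_i\big(q_i(k),\mathcal N_i^-(k),v\big).
\end{equation}
Here each $b_i$ is an arbitrary fixed real-valued function. The \emph{amplitude}
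$\sigma_i(k)\in\mathbb R$ and the \emph{word} $q_i(k)\in\{0,1\}^M$ are arbitrary
functions of $x(0)$ and $\mathcal G(0),\dots,\mathcal G(k-1)$. The algorithm is
\emph{unsigned} if always $f_{iv}(k)\ge0$ and $\sum_vf_{iv}(k)\le z_i(k)$.
\end{defn}

The algorithm may depend on $n$, $K$, and $\Delta$. There is no restriction on how
$z_i$ is split into state and surplus, or on additional messages and computation.
The words and amplitudes may even be supplied by a coordinator that sees the whole
past. The algorithm of \cite{CI14}, with its weights selected from the
out-neighbor set and an $M$-bit word, is unsigned: there $s_i\ge0$ and
$x_i\ge\min_jx_j(0)\ge0$ \cite[Lemma~1]{CI14}.

\begin{defn}\label{def:time}
The \emph{convergence time} $T(\varepsilon)$ of an algorithm is the least $k_1$
such that
\[
\|(x(k),s(k))-(x_a\one,0)\|_\infty\le\varepsilon
\]
for all $k\ge k_1$, all $x(0)\in[0,1]^n$, and all admissible sequences. We write
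$T_\pm$ for the minimum of $T(1/8)$ over all $M$-bit surplus-based algorithms, and
$T_+$ for the minimum over the unsigned ones.
\end{defn}

\emph{Problem:} Determine $T_+$ and $T_\pm$, and design distributed algorithms
that attain them.

We also consider \emph{$M$-bit push-sum}. Agent $i$ holds two numbers, with
$z_i(0)=x_i(0)$ and $y_i(0)=1$. It sends to $v$ the same fraction of both, given by
the right side of (\ref{eq:f}). These fractions are nonnegative and sum to less
than one. The convergence time is defined as above, with the error
$\max_i|z_i/y_i-x_a|$.

\section{Surplus-Based Averaging Algorithms}\label{sec:alg}

In this section we describe a procedure that spreads surplus, establish its basic
properties, and build two averaging algorithms from it. The agents know their
labels and $n,K,\Delta$, start at the same time, and compute with exact real
numbers.

Fix an integer $w\in[1,n]$ with
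\begin{equation}\label{eq:up}
\sum_{t=0}^w\binom nt\le2^M,
\end{equation}
so that a word can record any set $W$ of at most $w$ agents. For $r\in[1,n]$ let
\[
\lambda:=K\Delta+2,\qquad\Gamma:=1+3\lambda w,\qquad
R_r:=8\lambda n\,\Gamma^{r/w}.
\]
All agents use the sending rule
\begin{equation}\label{eq:rule}
b_i(W,\mathcal N,v):=\begin{cases}1,&v\in W,\\ 1/(\lambda n^2),&v\notin W.\end{cases}
\end{equation}

To coordinate, the agents use \emph{scans}, during which no surplus moves. Suppose
that each agent has a real number, and order the pairs (number, label)
lexicographically. If for $(n-1)K$ steps everyone forwards the smallest pair seen
so far, all agents learn the first pair. Repeating this among the pairs that come
after the last one announced, all agents read the sorted list one entry at a time.
A scan takes at most $n^2K$ steps. It uses $O(1)$ real numbers and $O(\log(nK))$
bits per agent and per message.

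The procedure $\mathrm{Spread}(s,r)$ acts on a nonnegative vector $s$. A scan
gives $S:=\one^Ts$. If $S=0$ nothing is done. Otherwise put $\delta:=S/(2nR_r)$,
and repeat the following \emph{round} as long as fewer than $r$ agents have
$s_i\ge\delta$.
\begin{description}
\item[(S1)] Let $g_i:=1/(s_i+\delta)$. To simplify notation, number the agents in
this round so that $g_1\le\dots\le g_n$. Set $g_i:=\infty$ for $i>n$, and
$G_j:=g_1+\dots+g_j$. Find the least $j<r$ such that
\begin{equation}\label{eq:cut}
g_j\le\frac1{2\delta},\qquad g_{j+1}\ge\Big(1+\frac1n\Big)g_j,\qquad
g_{j+w+1}\ge\lambda G_j.
\end{equation}
\item[(S2)] Every agent records the set $W$ of agents numbered
$j+1,\dots,\min\{j+w,n\}$.
\item[(S3)] For $K$ steps, agents $1,\dots,j$ send by the rule (\ref{eq:rule})
with amplitude $\alpha:=\tau/G_j$, where $\tau:=1/(8\lambda^5n^4)$. The others use
amplitude zero.
\end{description}
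One scan tests (\ref{eq:cut}) for a given $j$, and one more carries out (S2). So a
round takes $O(n^3K)$ steps, all agents make the same decisions, and only the word
$W$ is stored beyond the requirements of a scan.

\begin{lem}\label{lem:spread}
On every admissible sequence, $\mathrm{Spread}(s,r)$ has the following properties.
\begin{description}
\item[(i)] The index $j$ in (S1) exists.
\item[(ii)] In a round, agent $i$ sends at most $s_i/2$. Hence $s$ stays
nonnegative.
\item[(iii)] Each round increases $\sum_i\ln(s_i+\delta)$ by at least
$1/(16\lambda^6n^6)$.
\item[(iv)] The procedure stops within $(nK)^{O(1)}$ steps.
\end{description}
\end{lem}

\emph{Proof.} (i) Some agent has $s_i\ge S/n$, and fewer than $r$ have
$s_i\ge\delta$. Therefore
\begin{equation}\label{eq:range}
R_rg_1\le1/(2\delta)<g_r.
\end{equation}
Call $j\le n$ a \emph{gap} if it satisfies the second condition in (\ref{eq:cut});
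in particular $n$ is a gap. If $j$ is the first gap with $j\ge i$, then
$g_j\le(1+1/n)^ng_i\le eg_i$. Call a gap $j$ \emph{good} if $j<r$ and
$G_j\le en\Gamma^{j/w}g_1$. By (\ref{eq:range}) the first gap is good, and every
good gap satisfies the first condition in (\ref{eq:cut}).

Let $j$ be the largest good gap, and suppose that the third condition fails. Then
$j+w+1\le n$. The first gap $j'\ge j+w+1$ satisfies
\[
g_{j'}\le e\lambda G_j\le e^2\lambda n\Gamma^{r/w}g_1\le R_rg_1<g_r,
\]
so $j'<r$. Since $j'-j>w$, Bernoulli's inequality gives
\[
G_{j'}\le\big(1+3\lambda(j'-j)\big)G_j\le\Gamma^{(j'-j)/w}G_j.
\]
Thus $j'$ is good, a contradiction.

(ii) Write $G:=G_j$. For $u\le j$ we have $s_u\ge\delta$, and hence
$s_u\ge1/(2g_u)\ge1/(2G)$. This agent sends at most $K\Delta\alpha\le1/(4G)$.

(iii) Let $\theta_i$ be the net change of $s_i$ in the round, and put
$\hat g_i:=\min\{g_i,\lambda G\}$. For $i\le j$ we have $\hat g_i=g_i$, and for
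$i>j$ we have $\theta_i\ge0$. Also
$\sum_i|\hat g_i\theta_i|\le\lambda G\cdot2n\lambda\alpha=2n\lambda^2\tau\le1/2$.
Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, the potential increases by
\begin{equation}\label{eq:gain}
\sum_i\ln(1+g_i\theta_i)\ge\sum_i\ln(1+\hat g_i\theta_i)
\ge\sum_i\hat g_i\theta_i-4n^2\lambda^4\tau^2.
\end{equation}
A transfer of an amount $f$ from $u\le j$ to $v$ contributes $f(\hat g_v-g_u)$ to
the last sum. Put $\beta:=\alpha/(\lambda n^2)$, and distinguish three cases.
\begin{itemize}
\item If $v\le j$, the contribution is at least $-\beta g_u$. Together these
transfers contribute at least $-K\Delta\beta G$.
\item If $v\in W$, then $\hat g_v-g_u\ge g_j/n\ge G/n^2$, and the contribution is
at least $\lambda\beta G$.
\item If $v>j+w$, then $\hat g_v=\lambda G$, and the contribution is at least
$(\lambda-1)\beta G$.
\end{itemize}
Some edge leaves $\{1,\dots,j\}$ during the $K$ steps, so one of the last two
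cases occurs. Hence $\sum_i\hat g_i\theta_i\ge\beta G=\tau/(\lambda n^2)$. The
last term in (\ref{eq:gain}) is half of this value, which proves (iii).

(iv) The potential lies in $[n\ln\delta,\ n\ln(S+\delta)]$, an interval of length
$n\ln(1+2nR_r)=O(\lambda n^2)$. By (iii) there are $O(\lambda^7n^8)$ rounds. \done

\emph{Unsigned algorithm.} Repeat the following cycle.
\begin{description}
\item[(U1)] Each agent sets $x_i:=z_i$ and $s_i:=0$.
\item[(U2)] For $(n-1)K$ steps, each agent lowers its state to the smallest state
of an in-neighbor, if that is smaller, and adds the decrease to its surplus.
\item[(U3)] Run $\mathrm{Spread}(s,n)$.
\end{description}
This is an instance of (\ref{eq:z})--(\ref{eq:ci}). Step (U1) takes
$\epsilon_i=1$. Step (U2) takes $a_{iu}=1$ for one in-neighbor of smallest state.
Step (U3) takes $b_{iv}=f_{iv}/s_i$ for the sending agents. All other parameters
are zero.

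\emph{Signed algorithm.} Compute $x_a$ by a scan, and set $x_i:=x_a$ and
$s_i:=z_i-x_a$. Then repeat the following cycle, with $r:=\lfloor n/2\rfloor+1$.
\begin{description}
\item[(V1)] Split $s=s^+-s^-$ into its positive and negative parts, which are kept
as separate accounts until the next cycle.
\item[(V2)] Run $\mathrm{Spread}(s^+,r)$ and then $\mathrm{Spread}(s^-,r)$. In the
second run the transfers of $s$ have amplitude $-\alpha$.
\end{description}

\section{Convergence Result and Proof}\label{sec:proof}

We now state the main result and prove it.

\begin{thm}\label{thm:main}
Let $M$ and $\Delta$ be functions of $n$, and let $n\to\infty$.

(i) Suppose that $K$ is fixed, $M/\log n\to\infty$, $M/n\to0$, and
$2\le\Delta\le M$. With $\omega:=M/\log(n/M)$,
\[
\log T_+=(1+o(1))\,\frac n\omega\log(\Delta\omega),\qquad
\log T_\pm=\Big(\frac12+o(1)\Big)\frac n\omega\log(\Delta\omega).
\]

(ii) Suppose only that $2\le\Delta\le n-1$ and $K\le n^{O(1)}$. Then each of $T_+$
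and $T_\pm$ is bounded by a polynomial in $n$ if and only if $M=\Omega(n)$.

The upper bounds are attained by the distributed algorithms of
Section~\ref{sec:alg}. The lower bounds hold on sequences in which every single
digraph is strongly connected.
\end{thm}

The factor one half has a simple cause. Nonnegative surplus must travel to the
least accessible agent. Surpluses of opposite signs need only meet, and they do so
once each has reached a majority of the agents.

Theorem~\ref{thm:main} follows from two nonasymptotic bounds.

\begin{prop}\label{prop:up}
Let $w$ satisfy (\ref{eq:up}), and let $0<\varepsilon\le1$. The unsigned and the
signed algorithm satisfy, respectively,
\[
T(\varepsilon)\le(nK)^{O(1)}\,\Gamma^{n/w}\log(n/\varepsilon),\qquad
T(\varepsilon)\le(nK)^{O(1)}\,\Gamma^{n/(2w)}\log(n/\varepsilon).
\]
\end{prop}

\emph{Proof.} By Lemma~\ref{lem:spread}, a cycle of either algorithm takes
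$(nK)^{O(1)}$ steps.

Consider a cycle of the unsigned algorithm. Let $\mu$ be the smallest holding at
its start, and let $V:=x_a-\mu\le1$; after (U1) this is the Lyapunov function of
\cite{CI14}. From then on $x_i\ge\mu$, $s_i\ge0$, and $\sum_i(x_i-\mu+s_i)=nV$. So
the error in Definition~\ref{def:time} never again exceeds $nV$. After (U2) we
have $x=\mu\one$ and $\one^Ts=nV$. After (U3) every surplus is at least
$V/(2R_n)$. Thus the next cycle starts with a value at most $(1-1/(2R_n))V$, and
$O(R_n\log(n/\varepsilon))$ cycles suffice.

In the signed algorithm $\one^Ts=0$, so $s^+$ and $s^-$ have the same total
$S\le n$. Throughout the cycle $\|s\|_1\le2S$. Since $2r>n$, after (V2) some agent
has at least $\delta=S/(2nR_r)$ in both accounts, and then
$\|s\|_1\le2S-2\delta$. Hence $O(nR_r\log(n/\varepsilon))$ cycles suffice. Finally,
$R_r\le8\lambda n\Gamma\cdot\Gamma^{n/(2w)}$. \done

\begin{prop}\label{prop:low}
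Let $n\ge48$, and let the integers $2\le w\le m\le n/8$ and $1\le d\le\Delta-1$
satisfy
\begin{equation}\label{eq:low}
\binom{w+m}{w}>n\,2^{M+1}\binom{w+d}{w}.
\end{equation}
Put $\rho:=wd$, $H_+:=\rho^{\lfloor(n-m)/w\rfloor-1}$, and
$H:=\rho^{\lfloor(n-2m)/(2w)\rfloor}$. For each algorithm below there are
$x(0)\in\{0,1\}^n$ and a sequence of strongly connected digraphs, with out-degrees
at most $d+1$, on which the stated bound holds.
\begin{description}
\item[(i)] An unsigned $M$-bit algorithm has error greater than $1/8$ at all times
$k<H_+/(2n)$.
\item[(ii)] Any $M$-bit surplus-based algorithm has
$\|z(k)-x_a\one\|_\infty\ge\frac38(1-2/H)^k$ for all $k$.
\item[(iii)] An $M$-bit push-sum algorithm has error greater than $1/4$ at all
times $k\le H/16$.
\end{description}
\end{prop}

An error of at most $1/8$ implies $\|z-x_a\one\|_\infty\le1/4$. Since
$(1-2/H)^k\ge1-2k/H$, the proposition gives
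\begin{equation}\label{eq:times}
T_+\ge H_+/(2n),\qquad T_\pm\ge H/6.
\end{equation}
Note that (ii) assumes no bound on the size of the transfers. We defer the proof
of Proposition~\ref{prop:low} and first deduce the theorem.

\emph{Proof of Theorem~\ref{thm:main}.} (i) Put
$\Lambda:=(n/\omega)\log(\Delta\omega)$. We have $\omega\to\infty$ and
$\omega=o(M)$. Moreover $\Lambda/\log n\to\infty$, as one sees by treating
$\omega\ge\sqrt n$ and $\omega<\sqrt n$ separately. Polynomial factors can
therefore be ignored. Fix $\eta\in(0,1/8)$.

(Upper bounds) Take $w=\lfloor(1-\eta)\omega\rfloor$. The logarithm of the left
side of (\ref{eq:up}) is at most $w\log(en/w)=(1-\eta+o(1))M$, so (\ref{eq:up})
holds for large $n$. Since $\Gamma=O(\Delta\omega)$, Proposition~\ref{prop:up}
gives $\log T_+\le(1+o(1))\Lambda/(1-\eta)$, and half of this bound for
$\log T_\pm$.

(Lower bounds) Take $w=\lceil(1+\eta)\omega\rceil$, $m=\lfloor\eta n\rfloor$, and
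$d=\Delta-1$. For large $n$ we have $2\le w\le M\le m$, and
\[
\log\frac{\binom{w+m}w}{\binom{w+d}w}=\sum_{t=1}^w\log\frac{m+t}{d+t}
\ge w\log\frac m{2M}=(1+\eta-o(1))M.
\]
So (\ref{eq:low}) holds. Since $\rho\ge\Delta\omega/2$, (\ref{eq:times}) gives
\[
\log T_+\ge(1-o(1))\frac{1-\eta}{1+\eta}\Lambda,\qquad
\log T_\pm\ge(1-o(1))\frac{1-2\eta}{1+\eta}\cdot\frac\Lambda2.
\]
Letting $\eta\to0$ proves (i).

(ii) If $M\ge cn$, then (\ref{eq:up}) holds with $w=\lfloor c'n\rfloor$ for some
$c'>0$, and $\Gamma^{n/w}$ is polynomial in $n$. Conversely, suppose that
$M/n\to0$ along a subsequence. Raising $M$ to $M+\lceil\log^2n\rceil$ and lowering
$\Delta$ to $2$ and $K$ to $1$ cannot increase $T_\pm$. By (i),
$\log T_\pm/\log n\to\infty$ along the subsequence, and $T_+\ge T_\pm$. \done

It remains to prove Proposition~\ref{prop:low}. We first show that one sending
rule can favor only a few sets of receivers.

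Let $U$ be a finite set, and suppose that a real number $F(Q,v)$ is given for each
$d$-element set $Q\subseteq U$ and each $v\in Q$. We think of it as the amount sent
to $v$ when the members of $Q$ are offered as out-neighbors. Say that
$A\subseteq U$ is \emph{hidden} from $F$ if there are $d$-element sets
$Q,Q'\subseteq U$ and an element $a$ such that $Q\cap A=\{a\}$,
$Q'\cap A=\emptyset$, and
\begin{equation}\label{eq:hidden}
F(Q,a)\le F(Q,v)\quad(v\in Q),\qquad F(Q,a)\le F(Q',v)\quad(v\in Q').
\end{equation}

\begin{lem}\label{lem:count}
For every $F$, at most $\binom{w+d}w$ of the $w$-element subsets of $U$ are not
hidden from $F$.
\end{lem}

\emph{Proof.} We use the theorem of Bollob\'as \cite{Bol}: if $|A_i|=w$ and
$|C_i|\le d$ for $1\le i\le t$, and $A_j\cap C_i=\emptyset$ exactly when $i=j$,
then $t\le\binom{w+d}w$.

Let $A_1,\dots,A_t$ be the $w$-element sets that are not hidden. The set
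$U\setminus A_i$ meets every $A_j$ with $j\ne i$. Let $C_i$ be a minimal subset of
$U\setminus A_i$ with this property. It suffices to show that $|C_i|\le d$.

Otherwise choose $Z\subseteq C_i$ with $|Z|=d+1$, and let $(Q,a)$ minimize
$F(Q,a)$ over all $d$-element sets $Q\subset Z$ and all $a\in Q$. By the
minimality of $C_i$, some $A_j$ has $A_j\cap C_i=\{a\}$. Then $Q$, $a$, and
$Q':=Z\setminus\{a\}$ show that $A_j$ is hidden, a contradiction. \done

The digraphs will be built on $n$ positions, partitioned into \emph{blocks} of size
at least two. Once the agents have been assigned to positions, each block carries,
at all times, the directed cycle through its agents in increasing order of labels.
Write $u^+$ for the successor of $u$ on its cycle.

A \emph{link} of order $d'\in\{1,d\}$ is a triple $(P,A,C)$ of disjoint sets of
positions, where $P$ is a block, $|A|=w$, and $|C|\ge m$. An agent $u\in P$, a word
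$q$, and an amplitude $\sigma$ define the function
\begin{equation}\label{eq:F}
F(Q,v)=\sigma\,b_u\big(q,\{u^+\}\cup Q,v\big),\qquad
Q\subseteq U:=A\cup C,\quad|Q|=d'.
\end{equation}

\begin{lem}\label{lem:assign}
Assume (\ref{eq:low}), and fix a family of links with distinct blocks $P$. The
agents can be assigned to positions so that, in every link, $A$ is hidden from all
the functions (\ref{eq:F}).
\end{lem}

\emph{Proof.} A hidden set stays hidden when $F$ is multiplied by a nonnegative
number, so it suffices to treat $\sigma=\pm1$. Choose the assignment uniformly at
random. For a given link, condition on the sets of agents that occupy $P$ and
$A\cup C$. This determines all $|P|2^{M+1}$ functions (\ref{eq:F}), while $A$
remains a uniformly random $w$-element subset of $A\cup C$. By
Lemma~\ref{lem:count}, $A$ fails to be hidden from any one of them with probability
at most $\binom{w+d}w/\binom{w+m}w$. The blocks $P$ have total size at most $n$, so
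by (\ref{eq:low}) the total probability of failure is less than one. \done

Such an assignment serves for all time, because it covers every word that an agent
can ever hold.

\emph{Proof of Proposition~\ref{prop:low}.} In each part we specify blocks and
links, and assign the agents by Lemma~\ref{lem:assign}. We then choose
$\mathcal G(0),\mathcal G(1),\dots$ in turn. The words and amplitudes at time $k$
are determined by the earlier choices, so we may use them in choosing
$\mathcal G(k)$.

Step 1: Wiring a link. Consider a link $(P,A,C)$ of order $d$ with $|P|=w$. For
$u\in P$ let $F_u$ be its current function (\ref{eq:F}), and let $Q_u,Q_u',a_u$
satisfy (\ref{eq:hidden}). Let $u_*$ minimize $F_u(Q_u,a_u)$. Give $u_*$ the
out-neighbors $\{u_*^+\}\cup Q_{u_*}$, and give every other $u\in P$ the
out-neighbors $\{u^+\}\cup Q_u'$. Then exactly one edge leads from $P$ to $A$, and
$\rho-1$ edges lead from $P$ to $C$. By (\ref{eq:hidden}) and the choice of $u_*$,
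the transfer $f_*$ on the edge to $A$ is at most the transfer on each edge to $C$.
Call this the \emph{low wiring}. The same construction applied to $-F_u$ gives the
\emph{high wiring}, in which these inequalities are reversed.

We will give each agent a height $h_i$, constant on blocks. By (\ref{eq:z}), in one
step $\sum_ih_iz_i$ changes by
\begin{equation}\label{eq:drift}
\sum_{(u,v)\in\mathcal E(k)}f_{uv}(k)(h_v-h_u).
\end{equation}
The cycles contribute nothing. If $C$, $P$, $A$ have heights $0$, $c$, $\rho c$
with $c>0$, then the edges leaving $P$ contribute
\[
c\Big((\rho-1)f_*-\sum_{(u,v)\in\mathcal E(k)\cap(P\times C)}f_{uv}\Big).
\]
This is nonpositive for the low wiring and nonnegative for the high wiring,
whatever the signs and sizes of the transfers.

Step 2: Proof of (i). Let $L:=\lfloor(n-m)/w\rfloor-1$. Take blocks
$A_1,\dots,A_{L+1}$ of size $w$, and let the block $B$ consist of the remaining
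positions, so that $|B|\ge m$. The links are $(A_\ell,A_{\ell+1},B)$ for
$1\le\ell\le L$, of order $d$. Give $B$ height $0$ and $A_\ell$ height
$\rho^{\ell-1}$.

At every time use the low wirings, together with one edge from $B$ to $A_1$ and
one from $A_{L+1}$ to $B$. This digraph is strongly connected. As the algorithm is
unsigned, all transfers lie in $[0,n]$. So only the edge from $B$ to $A_1$ can make
(\ref{eq:drift}) positive, and (\ref{eq:drift}) is at most $n$.

Let $x_i(0)=0$ on $A_{L+1}$ and $x_i(0)=1$ elsewhere. Then
\[
\sum_ih_i(1-z_i(k))\ge wH_+-nk.
\]
If the error at time $k$ is at most $1/8$, then $1-z_i(k)\le w/n+1/4\le3/8$ for all
$i$. Since $\sum_ih_i\le2wH_+$, this forces $nk\ge wH_+/4\ge H_+/2$.

Step 3: Proof of (ii). Now let $L:=\lfloor(n-2m)/(2w)\rfloor\ge3$. Divide the
positions into a lower side of size $n_0=\lfloor n/2\rfloor$ and an upper side of
size $n_1=\lceil n/2\rceil$. The lower side has blocks $A_1,\dots,A_L$ of size $w$
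and a remaining block $B$. The upper side has blocks $A_1',\dots,A_L'$ and $B'$ in
the same way. Both $B$ and $B'$ have at least $m$ positions. Fix $w$-element sets
$A_{L+1}\subseteq B'$ and $A_{L+1}'\subseteq B$. The links of order $d$ are
\[
(A_\ell,A_{\ell+1},B),\qquad(A_\ell',A_{\ell+1}',B'),\qquad1\le\ell\le L,
\]
and there are two links of order one, $(B,A_1,B')$ and $(B',A_1',B)$. The heights
are
\[
0\text{ on }B,\qquad\rho^{\ell-1}\text{ on }A_\ell,\qquad
H-\rho^{\ell-1}\text{ on }A_\ell',\qquad H=\rho^L\text{ on }B'.
\]
Apply Step~1 to the heights $h$ on the lower side and to $H-h$ on the upper side.
It shows that the $2L$ links of order $d$ can be wired so that their total
contribution to (\ref{eq:drift}) is nonnegative, and also so that it is
nonpositive. In either case the digraph becomes strongly connected once we add an
edge from $B$ to $A_1$ and an edge from $B'$ to $A_1'$.

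Let $\Phi(k):=\sum_ih_i(z_i(k)-x_a)$.

\emph{Claim.} We can choose $\mathcal G(k)$ so that
$|\Phi(k+1)|\ge(1-2/H)|\Phi(k)|$.

We may assume that $\Phi(k)\ge0$. Otherwise apply the argument to $-\Phi$ and $-f$,
which is permitted because Lemma~\ref{lem:assign} covers amplitudes of both signs.
For $u\in B\cup B'$ let $F_u(v)$ be the amount that $u$ sends to $v$ if its
out-neighbors are $u^+$ and $v$. Fix distinct $u_1,u_2\in B$ and distinct
$u_1',u_2'\in B'$, and put
\[
\gamma:=\max_{t\in\{1,2\},\,a\in A_1}F_{u_t}(a),\qquad
\gamma':=\max_{t\in\{1,2\},\,a\in A_1'}\big(-F_{u_t'}(a)\big).
\]

Case 1: $\gamma+\gamma'\ge-2\Phi(k)/H$. Use the wirings with nonnegative
contribution, and add the two edges that attain $\gamma$ and $\gamma'$. Their
height differences are $1$ and $-1$. Hence
$\Phi(k+1)\ge\Phi(k)+\gamma+\gamma'\ge(1-2/H)\Phi(k)$.

Case 2: $\gamma+\gamma'<-2\Phi(k)/H$. Here we make the algorithm overshoot. Use the
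wirings with nonpositive contribution. Add any edge from $u_1$ to $A_1$ and any
edge from $u_1'$ to $A_1'$. These contribute at most $\gamma+\gamma'$. Since $A_1$
is hidden from $-F_{u_2}$, there are $a\in A_1$ and $v\in B'$ with
$F_{u_2}(v)\le F_{u_2}(a)\le\gamma$. Since $A_1'$ is hidden from $F_{u_2'}$, there
is likewise $v'\in B$ with $-F_{u_2'}(v')\le\gamma'$. Add the edges $(u_2,v)$ and
$(u_2',v')$, whose height differences are $H$ and $-H$. Then
\[
\Phi(k+1)\le\Phi(k)+(H+1)(\gamma+\gamma')<-\Phi(k).
\]
This proves the claim.

Let $x(0)$ be $0$ on the lower side and $1$ on the upper side. The heights on the
lower side sum to $E:=w(H-1)/(\rho-1)\le2H$, and those on the upper side sum to
$n_1H-E$. Since $n\ge48$,
\[
\Phi(0)=\frac{n_0n_1}nH-E\ge\Big(\frac n4-3\Big)H\ge\frac{3nH}{16}.
\]
On the other hand $\Phi=\sum_i(h_i-H/2)(z_i-x_a)$, so
$|\Phi|\le(nH/2)\|z-x_a\one\|_\infty$. Together with the claim, this gives (ii).

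Step 4: Proof of (iii). Keep the blocks, links, and initial states of Step~3. The
vectors $z$ and $z':=y-z$ start as the indicators of the upper and the lower side.
Each obeys (\ref{eq:z}), with transfers in $[0,n]$ of the form (\ref{eq:f}). On the
lower side use the low wirings for the transfers of $z'$, and on the upper side
use the low wirings for those of $z$. Add one edge from $B$ to $A_1$ and one from
$B'$ to $A_1'$.

Let $\tilde h$ equal $h$ on the lower side and $H$ on the whole upper side. Edges
that start on the upper side cannot increase $\sum_i\tilde h_iz_i'$. By Step~1,
this sum is therefore at most $E+nk$ at time $k$. For $k\le H/16$, the total of
$z'$ on the upper side is then at most $2+n/16\le c:=5n/48$. By symmetry, the total
$Z$ of $z$ on the lower side is at most $c$. The total of $y$ on the lower side is
at least $Z+n_0-c$. Hence some agent there has
\[
\frac{z_i}{y_i}\le\frac Z{Z+n_0-c}\le\frac c{n_0}<\frac14,
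\]
whereas $x_a\ge1/2$. \done

We next record what the lower bound says about clocks and real variables. Call a
function on $\mathbb R^p$ \emph{piecewise rational of size $D$} if the signs of $D$
polynomials determine which of $D$ rational functions gives its value, and all the
polynomials involved have degree at most $D$.

\begin{cor}\label{cor:real}
Let $\Delta=2$ and $K=1$.

(i) If $M=O(\log n)$, every $M$-bit surplus-based or push-sum algorithm has
$T(1/8)\ge2^{\Omega(n)}$.

(ii) If $M=o(n)$, then $T(1/8)$ is superpolynomial for these algorithms, even if
the functions $b_i$ may depend explicitly on $k$.

(iii) Replace (\ref{eq:f}) in Definition~\ref{def:alg} by
$f_{iv}(k)=\varphi_{i,\mathcal N_i^-(k),v}(\xi_i(k))$, where
$\xi_i(k)\in\mathbb R^p$ is an arbitrary function of the past and each $\varphi$ is
piecewise rational of size $n^{O(1)}$. Then $T(1/8)\ge2^{\Omega(n)}$ if $p=O(1)$,
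and $T(1/8)$ is superpolynomial if $p=o(n/\log n)$.
\end{cor}

\emph{Proof.} (i) Condition (\ref{eq:low}) holds with $d=1$,
$m=\lfloor n/8\rfloor$, and a large constant $w$.

(ii) Put $c:=\lceil\log^2n\rceil$. For its first $2^c$ steps the algorithm agrees
with an $(M+c)$-bit algorithm. For that amount of memory, the parameters in the
proof of Theorem~\ref{thm:main} give a superpolynomial $H$. Apply
Proposition~\ref{prop:low} at the times $k<\min\{2^c,H/16\}$.

(iii) Take $d=1$. Whether a set is hidden then depends only on the weak ordering of
the numbers $\varphi_{u,\{u^+,v\},v}(\xi)$ as $v$ varies. Fix $u$ and $u^+$, and let
$D$ be the size. This ordering is determined by the signs of the selecting
polynomials, of the denominators, and of the cross-multiplied differences of the
rational functions. These are $O(n^2D^2)$ polynomials of degree at most $2D$. Any
$t$ polynomials of degree at most $D'$ in $p$ variables take at most
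$(O(tD'))^p$ sign vectors in $\{-,0,+\}^t$ \cite{War,PR}. So at most $2^M$
orderings occur, with $M=O(p\log n)$. Use these orderings in place of the words in
the proof of Lemma~\ref{lem:assign}. Then Proposition~\ref{prop:low}(ii) holds with
this $M$, and we conclude as in (i) and (ii). \done

Finally, the need for linear memory comes from the combination of unbalanced
links, changing topology, and determinism. On balanced digraphs, sending $z_i/n$ to
every out-neighbor is a doubly stochastic iteration and converges in polynomial
time \cite{NOOT}. If either of the other two features is removed, the ability to
remember one label is enough.

\begin{prop}\label{prop:easy}
With $M=\lceil\log n\rceil$ and unsigned transfers, a distributed algorithm makes
$\sum_i(z_i-x_a)^2\le\varepsilon^2$ within $(nK)^{O(1)}\log(n/\varepsilon)$ steps on
every static strongly connected digraph. The same holds in expectation on every
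admissible sequence, if the agents share a stream of independent uniform labels
that is independent of the sequence.
\end{prop}

\emph{Proof.} Work in phases of fixed length. In each phase one agent $v$ is
selected and $z_v$ is flooded. Then, for $K$ steps, every agent $i$ with
$c_i:=z_i-z_v>0$ sends $c_i/(2nK)$ to $v$ whenever $v$ is an out-neighbor. Here
$c_i$ is evaluated at the start of the phase. If $i$ sends $\theta_i\le c_i/(2n)$
in total, then $Y:=\sum_i(z_i-x_a)^2$ changes by
\[
-2\sum_i\theta_ic_i+\sum_i\theta_i^2+\Big(\sum_i\theta_i\Big)^2
\le-\sum_i\theta_ic_i,
\]
where the sums run over the senders. The largest gap between consecutive sorted
holdings has square at least $Y/n^3$, and some edge crosses it downward during the
$K$ steps. If $v$ is the head of that edge, $Y$ falls by at least $Y/(2n^4K)$. A
random label is this head with probability $1/n$. On a static digraph, a scan lets
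each agent find the largest drop along its own out-edges, and a second scan selects
the head of an edge with the largest drop overall. \done

\section{Numerical Example}\label{sec:ex}

The lower bounds are already large for networks of moderate size. Take $n=1024$,
$\Delta=2$, and $K=1$, and apply Proposition~\ref{prop:low} with $m=128$ and $d=1$.
The third and fourth columns below are the logarithms of the two sides of
(\ref{eq:low}). The last two columns are evaluations of (\ref{eq:times}), and hence
hold for every algorithm in the respective class.
\begin{center}
\begin{tabular}{cccccc}
\hline
$M$ & $w$ & left side & right side & $T_\pm$ exceeds & $T_+$ exceeds\\
\hline
$32$ & $10$ & $48.8$ & $46.5$ & $10^{37}$ & $10^{84}$\\
$64$ & $20$ & $81.2$ & $79.4$ & $10^{23}$ & $10^{52}$\\
$128$ & $50$ & $148.6$ & $144.7$ & $10^{11}$ & $10^{23}$\\
\hline
\end{tabular}
\end{center}
Here the entire out-neighbor list of an agent fits in $20$ bits. The delay arises
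because the agent cannot prepare for all the lists that it might be given.

\section{Conclusions}\label{sec:concl}

We have shown that deterministic surplus-based averaging on time-varying digraphs
can be done in polynomial worst-case time exactly when the agents have
$\Omega(n)$ bits of routing memory. For a fixed connectivity period,
$\log n\ll M\ll n$, and $2\le\Delta\le M$, we have found the logarithm of the
optimal time up to a factor $1+o(1)$, and the restriction to unsigned transfers
doubles it. The polynomial factors in our algorithms are large and have not been
optimized. It remains open to find the best degree when $M=\Theta(n)$, the leading
constant when $\Delta$ is much larger than $M$, and equally fast algorithms that do
not know $n$ and $K$.

\begin{thebibliography}{99}

\bibitem{CI12} K.~Cai and H.~Ishii, ``Average consensus on general strongly
connected digraphs,'' \emph{Automatica}, vol.~48, no.~11, pp.~2750--2761, 2012.

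\bibitem{CI14} K.~Cai and H.~Ishii, ``Average consensus on arbitrary strongly
connected digraphs with time-varying topologies,'' \emph{IEEE Trans. Autom.
Control}, vol.~59, no.~4, 2014. Also arXiv:1305.7182.

\bibitem{Bol} B.~Bollob\'as, ``On generalized graphs,'' \emph{Acta Math. Acad.
Sci. Hungar.}, vol.~16, pp.~447--452, 1965.

\bibitem{FP} P.~Frankl and J.~Pach, ``On disjointly representable sets,''
\emph{Combinatorica}, vol.~4, pp.~39--45, 1984.

\bibitem{NOOT} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On
distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans.
Autom. Control}, vol.~54, no.~11, pp.~2506--2517, 2009.

\bibitem{GMPS} S.~Gilbert, U.~Meir, A.~Paz, and G.~Schwartzman, ``On the
complexity of load balancing in dynamic networks,'' arXiv:2105.13194, 2021.

\bibitem{GC} B.~Gharesifard and J.~Cort\'es, ``Distributed strategies for
generating weight-balanced and doubly stochastic digraphs,'' \emph{European J. of
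Control}, vol.~18, no.~6, pp.~539--557, 2012.

\bibitem{DH} A.~D. Dom\'inguez-Garc\'ia and C.~N. Hadjicostis, ``Distributed
matrix scaling and application to average consensus in directed graphs,''
\emph{IEEE Trans. Autom. Control}, vol.~58, 2013.

\bibitem{KDG} D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of
aggregate information,'' in \emph{Proc. 44th IEEE Symp. on Foundations of Computer
Science}, 2003, pp.~482--491.

\bibitem{BBTTV} F.~B\'en\'ezit, V.~Blondel, P.~Thiran, J.~Tsitsiklis, and
M.~Vetterli, ``Weighted gossip: distributed averaging using non-doubly stochastic
matrices,'' in \emph{Proc. IEEE Int. Symp. on Information Theory}, 2010,
pp.~1753--1757.

\bibitem{NO} A.~Nedi\'c and A.~Olshevsky, ``Distributed optimization over
time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~3,
pp.~601--615, 2015.

\bibitem{NOR} A.~Nedi\'c, A.~Olshevsky, and M.~G. Rabbat, ``Network topology and
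communication-computation tradeoffs in decentralized optimization,'' \emph{Proc.
IEEE}, vol.~106, no.~5, pp.~953--976, 2018.

\bibitem{OT09} A.~Olshevsky and J.~N. Tsitsiklis, ``Convergence speed in
distributed consensus and averaging,'' \emph{SIAM Review}, vol.~53, no.~4,
pp.~747--772, 2011.

\bibitem{AKL} C.~Avin, M.~Kouck\'y, and Z.~Lotker, ``How to explore a
fast-changing world (cover time of a simple random walk on evolving graphs),'' in
\emph{Proc. ICALP}, 2008.

\bibitem{OT11} A.~Olshevsky and J.~N. Tsitsiklis, ``A lower bound for distributed
averaging algorithms,'' arXiv:1003.5941, 2010.

\bibitem{KLO} F.~Kuhn, N.~Lynch, and R.~Oshman, ``Distributed computation in
dynamic networks,'' in \emph{Proc. 42nd ACM Symp. on Theory of Computing}, 2010,
pp.~513--522.

\bibitem{Vig} G.~Viglietta, ``History trees and their applications,''
arXiv:2404.02673, 2024.

\bibitem{DV} G.~A. Di~Luna and G.~Viglietta, ``Computation in anonymous directed
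dynamic networks: exact worst-case termination time and network-wise
intractability,'' arXiv:2611.01761, 2026.

\bibitem{LSY} L.~Liang, Y.~Song, and K.~Yuan, ``Decentralized optimization over
time-varying row-stochastic digraphs,'' arXiv:2512.24483.

\bibitem{War} H.~E. Warren, ``Lower bounds for approximation by nonlinear
manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, pp.~167--178, 1968.

\bibitem{PR} R.~Pollack and M.-F. Roy, ``On the number of cells defined by a set
of polynomials,'' \emph{C. R. Acad. Sci. Paris, S\'er. I}, vol.~316, pp.~573--577,
1993.

\end{thebibliography}

\end{document}
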